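# The critical linearization tolerance for smooth subsonic gas flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed integer models of gas transport replace the nonlinear terms of the discretized Euler equations by piecewise linear functions, a different one at each grid point. We determine how fast their error $\varepsilon$ has to decrease with the mesh size $h$. We consider the implicit box scheme with a fixed mesh ratio satisfying a strict inverse CFL condition. The exact flow is smooth, subsonic and isothermal, in a pipe without ends, and one-directional if there is friction. Let $H=\log(1/h)$. If $\varepsilon\le\exp(-25\sqrt{H\log H})$, all solutions of all linearized schemes that respect subsonic state bounds converge uniformly. If $\varepsilon\ge\exp(-\frac1{15}\sqrt{H\log H})$, there are uniform triangulations for which solutions converge weakly to a wrong flow. Thus a tolerance decaying more slowly than every power of $h$ can be sufficient, while in the worst case no fixed tolerance and no power of $1/H$ is.

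## 1 Introduction

Transient gas networks are often optimized by mixed integer linear programming. The Euler equations are discretized, and each nonlinear term is replaced by a piecewise linear interpolant [12] or by a band around it [9]. Kolb, Lang and Bales [12] use an implicit box scheme and keep one triangulation of the state space for every grid point. They refine it until the linearization error is a fraction of the estimated discretization error. Since every triangle costs variables, one wants to know how small this error really has to be.

The theory we know treats the two errors separately. The box scheme converges for scalar balance laws with the exact flux [12, 13]. Adaptive refinement of linearizations converges for a fixed finite dimensional problem [3]. The stability of hyperbolic systems with respect to the flux [1] concerns perturbations that are small in $C^1$ and do not depend on the position. Here the flux error changes from one grid point to the next. It contributes $\varepsilon/h$ to the truncation error, and an energy estimate that absorbs it in the numerical viscosity still leaves $\varepsilon^2/h$. Such arguments stop at $\varepsilon\approx\sqrt h$. Moreover, schemes can be less stable for systems than for scalar laws [2].

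For smooth subsonic flow in a pipe without ends, we show that the worst-case threshold is

$$\log(1/\varepsilon)\asymp\sqrt{\log(1/h)\,\log\log(1/h)}\,.$$

The reason is a feedback between the two families of sound waves. A flux error can sustain small waves, and the mean momentum flux of one family acts on the other as a larger flux error on a longer scale. Each time the length grows by a power of $1/\varepsilon$, the error can grow by a power of $\log(1/\varepsilon)$, and by no more. Scalar conservation laws have no such threshold.

After describing the model and the scheme (sections 2 and 3), we state the results in section 4. The convergence proof (section 5) rests on a one-sided estimate in the spirit of Oleinik [17] and Dafermos [6]. It uses a first contact argument as in [11] and a corrector as in [8]. The counterexamples (section 6) are built by convex integration [7], with a temporal corrector as in [5] and weakly nonlinear waves [10].

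In one space dimension, Chen, Vasseur and Yu [4] constructed non-unique continuous solutions, under a hypothesis that fails when one of the two equations is linear, as here. Krupa [14] and Lorent and Peng [15] constructed bounded solutions of the $p$-system by convex integration. Our new ingredients are a multiscale corrector for the energy of the opposite family and a wave profile that reduces the flux error by a logarithmic factor. They also yield the critical modulus of continuity for weak-strong uniqueness, up to the constant in the exponent (section 7).

## 2 Model

We scale the speed of sound to one, so that the density $\rho$ is also the pressure. With the mass flux $m$, the state $u=(\rho,m)$ and the velocity $v=m/\rho$, the isothermal Euler equations read

$$u_t+f(u)_x=g(u),\qquad f(u)=\big(m,\ \rho+k(u)\big),\quad g(u)=\big(0,-\theta k(u)\big),\quad k(u)=\frac{m^2}{\rho}. \tag{1}$$

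Here $\theta\ge0$ is a constant friction coefficient. The state bounds are given by a compact convex set $\mathcal U\subset\{\rho>0,\ |v|<1\}$. If $\theta>0$, we assume $m\ge0$ on $\mathcal U$.

A function is called *smooth* if it is bounded together with all its derivatives. We fix a smooth solution $u_*$ of (1), defined for $x\in\mathbb R$ and $t$ in an open interval containing $[0,T]$. Its values have distance at least $d>0$ from the complement of $\mathcal U$. Periodic flows are included.

The function $k$ is convex. A *subsolution* is a smooth triple $W=(\rho,m,K)$ with $u\in\mathcal U$ that solves the convex relaxation of (1):

$$\rho_t+m_x=0,\qquad m_t+(\rho+K)_x=-\theta K,\qquad R:=K-k(u)\ge0. \tag{2}$$

We call $R$ its *excess*.

## 3 Discretization and linearization

Let $x_j=jh$ and $t_n=n\tau\le T$, where $\tau=\gamma h$. The fixed ratio $\gamma$ satisfies the inverse CFL condition

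$$2\gamma(1-|v|)>1\quad\text{on }\mathcal U. \tag{3}$$

We write $(\mu w)_j=\frac12(w_{j-1}+w_j)$ and $(\Delta w)_j=w_j-w_{j-1}$. The box scheme is

$$\mu(u^n-u^{n-1})+\gamma\,\Delta F^n=\tau\,\mu G^n. \tag{4}$$

The initial value $u^0_j$ is the mean of $u_*(\cdot,0)$ over $|x-x_j|<h/2$. An *$\varepsilon$-solution* is a grid function with values in $\mathcal U$ that has these initial values and satisfies (4) for some $F,G$ with

$$|F_j^n-f(u_j^n)|\le\varepsilon,\qquad |G_j^n-g(u_j^n)|\le\varepsilon. \tag{5}$$

This covers every choice of triangulations with interpolation error at most $\varepsilon$. We identify grid functions with functions that are constant on the cells $|x-x_j|<h/2$, $t_{n-1}<t\le t_n$.

*Remark 1:* Let $u$ be a continuous weak solution of (1) with values in $\mathcal U$ and the initial values of $u_*$. Suppose that it oscillates by at most $e$ on rectangles of size $h\times\tau$. Then its spatial cell means form a $Ce$-solution. Indeed, integrate (1) over two adjacent cells. This gives (4), where $F^n_j$ is the mean of $f(u)$ over the two vertical sides of a cell and $G_j^n$ is the mean of $g(u)$ over the cell.

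## 4 Main results

We put $H=\log(1/h)$ and $\Lambda=\log(1/\varepsilon)$. Constants never depend on $h$ or $\varepsilon$, and $\|\cdot\|$ is the supremum norm in space.

**Theorem 1 (convergence):** Under the assumptions of sections 2 and 3, let $h$ be sufficiently small and $\sqrt h\le\varepsilon\le\exp(-25\sqrt{H\log H})$. Then every $\varepsilon$-solution satisfies

$$\sup_{j,n}|u_j^n-u_*(x_j,t_n)|\le CH^{3/2}\exp\Big(\frac{24H\log H}{\Lambda}\Big)\sqrt\varepsilon\le\varepsilon^{11/24}.$$

For $\varepsilon<\sqrt h$, the bound holds with $\sqrt h$ in place of $\varepsilon$.

**Theorem 2 (wrong limits):** Under the same assumptions there is $\delta_0>0$ with the following property. Let $W_0=(u_0,K_0)$ be a subsolution on an open time interval containing $[0,T]$, with $|u_0-u_*|\le d/2$ and excess $R_0\le\delta_0$. Suppose that $W_0=(u_*,k(u_*))$ up to some positive time. Then for all small $h$ and $\varepsilon\ge\exp(-\frac1{15}\sqrt{H\log H})$ there is an $\varepsilon$-solution $u^h$ such that:

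a) As $h\to0$, $u^h$ converges to $u_0$ weakly-$*$ in $L^\infty$, and uniformly on sets with positive distance from $\operatorname{supp}R_0$.

b) It solves the box scheme in which, at each grid point, $f$ and $g$ are replaced by their interpolants on an equilateral triangulation covering $\mathcal U$. The interpolation errors on $\mathcal U$ are at most $\varepsilon$.

For every $u_*$ there are such subsolutions with $\rho_0\not\equiv\rho_*$ on $\mathbb R\times[0,T]$.

*Remark 2:* The solutions in Theorem 2 will have $F=(m,\rho+K)$ and $G=(0,-\theta K)$ with $0\le K-k(u)\le\varepsilon$. Hence they are feasible for the band relaxation $|K-k_{\rm lin}(u)|\le\varepsilon$ over *any* triangulations with interpolation error at most $\varepsilon$. For a weakly-$*$ continuous objective, the infimum over that relaxation is therefore asymptotically at most the value at $u_0$.

*Remark 3:* Consider a scalar law with $g=0$ and $2\gamma f'\ge1$. The difference $w$ of an $\varepsilon$-solution and a $0$-solution solves $\mu(w^n-w^{n-1})+\gamma\Delta(c^nw^n+e^n)=0$, with $2\gamma c^n\ge1$ and $|e^n|\le\varepsilon$. Thus $w=\Delta y/h$, where $y^0=0$ and $\mu(y^n-y^{n-1})+\gamma c^n\Delta y^n=-\tau e^n$. The maximum principle gives $|y|\le\varepsilon T$. So $w\to0$ weakly as $\varepsilon\to0$, however fast $h$ decreases.

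## 5 Stability analysis and convergence results

In this section we prove Theorem 1. Let

$$M=\varepsilon^{-1/12},\quad \sigma=\sqrt{\varepsilon M}=\varepsilon^{11/24},\quad \varphi=H\sigma^2,\quad \alpha=\frac{24\log H}{\Lambda},\quad \Theta=H^{3/2}h^{-\alpha}\sqrt\varepsilon .$$

Then $M^\alpha=H^2$. Since $2\Lambda\le H\le\Lambda^2$, powers of $H$ are negligible against powers of $1/\varepsilon$. We have $M^4\sigma^3=\varepsilon^{25/24}$ and $\alpha H\le\frac{24}{625}\Lambda$, where $\frac{24}{625}<\frac1{24}$. Therefore, as $h\to0$,

$$HM^4\sigma\varphi=o(\varepsilon),\qquad \varphi=o(\varepsilon^{3/4}),\qquad \alpha=o(1),\qquad\Theta=o(\sigma). \tag{6}$$

Let $w$ be the difference of the $\varepsilon$-solution and the cell means of $u_*$. By Remark 1,

$$\mu(w^n-w^{n-1})+\gamma\Delta\mathbf F^n=\tau\mu\mathbf G^n, \tag{7}$$

where $\mathbf F=f(u_*+w)-f(u_*)+O(\varepsilon)$ and $\mathbf G=g(u_*+w)-g(u_*)+O(\varepsilon)$. We set $w$, $\mathbf F$ and $\mathbf G$ to zero for $n\le0$.

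### Estimates on the scale of the grid

**Lemma 1 (one step):** $\|w^n\|\le C(\|w^{n-1}\|+\varepsilon)$.

*Proof:* We have $\mathbf F_j^n=J_jw_j^n+O(\varepsilon)$ with $J_j=\begin{pmatrix}0&1\\p&q\end{pmatrix}$, where $p$ and $q$ are the means of $1-v^2$ and $2v$ over a segment in $\mathcal U$. The numbers $D_\pm=\gamma^2p\mp\gamma q/2-1/4$ are the means of $\gamma^2-(\gamma v\pm\frac12)^2$. By (3), they are uniformly positive.

Put $z_j=(\gamma J_j+\frac12)w_j^n$ and $e=\|w^{n-1}\|+\varepsilon+\tau\|w^n\|$. Then (7) gives $z_{j+1}=T_jz_j+O(e)$ with $T_j=(\gamma J_j-\frac12)(\gamma J_j+\frac12)^{-1}$. Explicitly,

$$T_j=\frac1{D_+}\begin{pmatrix}D_-+\frac12&-\gamma\\-\gamma p&D_++\frac12\end{pmatrix},\qquad T_j^{-1}=\frac1{D_-}\begin{pmatrix}D_++\frac12&\gamma\\ \gamma p&D_-+\frac12\end{pmatrix}.$$

The matrices $T_j$ preserve the cone $z^{(1)}z^{(2)}\le0$, and their inverses preserve the cone $z^{(1)}z^{(2)}\ge0$. In both cases the second component of the image has modulus at least $\max(c|z|,(1+c)|z^{(2)}|)$, with $c>0$ fixed. Hence a fixed number of steps, forward or backward, doubles the length of any vector. This yields $2|z_j|\le\|z\|+Ce$ for all $j$. As $\|z\|<\infty$, we get $\|w^n\|\le Ce$, and the term $\tau\|w^n\|$ can be absorbed. ∎

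We argue by induction. If $\|w^n\|\le\sigma$ for $n<n_1$, Lemma 1 gives

$$\|w^n\|\le C\sigma\qquad(n\le n_1). \tag{8}$$

We shall deduce $\|w^{n_1}\|\le C\Theta$ from (8). By (6), this closes the induction and proves Theorem 1.

**Lemma 2 (neighbouring values):** For $n\le n_1$, $\ \|\Delta w^n\|+\|w^n-w^{n-1}\|\le C\varphi$.

*Proof:* Fix a grid point $(x_j,t_n)$, and let $J$ be the value of $f'(u_*)$ there. Multiply $w$ by a cutoff in $x$ with slope at most $1/\sigma$ that is one for $|x-x_j|\le\sigma$ and zero for $|x-x_j|\ge2\sigma$. The last $N=\lceil\sigma^{-2}\rceil$ steps take less time than $\sigma$. During these steps the product $\tilde w$ satisfies

$$\mu(\tilde w^i-\tilde w^{i-1})+\gamma J\Delta\tilde w^i=\Delta\big(O(\sigma^2)\big)+O(h).$$

We diagonalize $J$. Its eigenvalues $\lambda$ satisfy $2\gamma|\lambda|>1$, so $(\mu+\gamma\lambda\Delta)^{-1}$ is a convolution with a geometric probability distribution. The operator $\mu^i$ is a convolution with a binomial distribution. Thus $\|\Delta\mu^i\|\le C(i+1)^{-1/2}$, and consequently $\|\Delta^2\mu^i\|\le C(i+1)^{-1}$. Duhamel's formula yields

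$$\|\Delta\tilde w^n\|\le C(\sigma N^{-1/2}+\sigma^2\log N+Nh)\le C\varphi .$$

The bound on the time difference follows from (7) and $w=\mu w+\frac12\Delta w$. ∎

**Lemma 3 (modified equations):** Let $\lambda_\pm=v_*\pm1$ and $\nu_\pm=\tau\lambda_\pm^2/2$. There are smooth functions $a_\pm$ on $\mathbb R\times[0,t_{n_1}]$, zero at $t=0$, with

$$\partial_ta_\pm+\partial_x\Big(\lambda_\pm a_\pm+\tfrac12(a_++a_-)^2-\nu_\pm\partial_xa_\pm+O(\varepsilon)\Big)=c_\pm\cdot(a_+,a_-)+O(a_+^2+a_-^2+\varepsilon). \tag{9}$$

The coefficients $c_\pm$ are smooth and depend only on $u_*$ and $\theta$. Moreover,

$$|a_\pm|\le C\sigma,\qquad\tau|\partial_xa_\pm|\le C\varphi,\qquad\|w^n\|\le C\big(\|a_+(t_n)\|+\|a_-(t_n)\|+\sqrt\varepsilon\big).$$

*Proof:* A bar denotes mollification in $(x,t)$ on the scale $h\varepsilon^{-1/4}$, with a nonnegative kernel that uses only past values. By Lemma 2, $w$ oscillates by $O(\varphi\varepsilon^{-1/4})=o(\sqrt\varepsilon)$ on this scale. Taylor's formula gives

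$$\bar{\mathbf F}=f(u_*+\bar w)-f(u_*)+O(\varepsilon),$$

and likewise for $\bar{\mathbf G}$. Also $h|\nabla\bar w|\le C\varphi$ and $h^2|\nabla^2(\bar w,\bar{\mathbf F},\bar{\mathbf G})|\le C\varphi\varepsilon^{1/4}\le\varepsilon$. With $J=f'(u_*)$ we have $\mathbf F=Jw+O(\sigma^2)$, so $h\bar{\mathbf F}_x=hJ\bar w_x+O(\varepsilon)$. Define

$$z=\frac1{2\tau}\int_{t-\tau}^t\big(\bar w(x-\tfrac h2,s)+\bar w(x+\tfrac h2,s)\big)\,ds,\qquad P=\frac1h\int_{x-h/2}^{x+h/2}\bar{\mathbf F}(x',t)\,dx'.$$

Equation (7) gives $z_t+P_x=\bar{\mathbf G}+O(\varepsilon)$. Taylor's formula gives $P=\bar{\mathbf F}+O(\varepsilon)$ and

$$\bar w=z+\tfrac\tau2z_t+O(\varepsilon)=z-\tfrac\tau2Jz_x+O(\varepsilon).$$

We insert this into the identity

$$k(\rho+\rho',m+m')=k(\rho,m)+2vm'-v^2\rho'+\frac{(m'-v\rho')^2}{\rho+\rho'} \tag{10}$$

and use $\sigma\varphi\le\varepsilon$. The result is

$$P=Jz-\tfrac\tau2J^2z_x+\big(0,\ (z_2-v_*z_1)^2/\rho_*\big)+O(\varepsilon),\qquad \bar{\mathbf G}=g'(u_*)(z-\tfrac\tau2Jz_x)+O(|z|^2+\varepsilon).$$

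Now multiply by the left eigenvectors $l_\pm=(\pm1-v_*,1)/(2\rho_*)$ of $J$, and put $a_\pm=l_\pm\cdot z$. Then $a_++a_-=(z_2-v_*z_1)/\rho_*$. Source terms of the form $\tau c\cdot z_x$ with smooth $c$ equal $\partial_xO(\varepsilon)+O(\varepsilon)$. This proves (9). The last bound follows from $|z-w|\le\sqrt\varepsilon$. ∎

### A one-sided estimate

We write $a=a_+$, $b=a_-$ and

$$S(t)=\sqrt\varepsilon+\sup_{s\le t}\big(\|a(s)\|+\|b(s)\|\big)\le C\sigma .$$

At a given time, let $\omega(r)$ be the supremum of $a_\pm(x+y)-a_\pm(x)$ over both signs, all $x$ and $0\le y\le r$. This function is nondecreasing and subadditive.

The term $b^2$ in the equation for $a$ may be much larger than $\varepsilon$. The next lemma replaces it by a density that travels with speed $\lambda_-$. The remainder on a scale $y$ is controlled by $\omega$ on the much smaller scale $y/M$.

**Lemma 4 (corrector):** There is a smooth function $\beta$, zero at $t=0$, such that:

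a) $|\beta|\le C\varphi$ and $\tau|\beta_x|\le C\varepsilon$.

b) $\beta_t+(\lambda_-\beta)_x=\partial_xO(\varepsilon)+O(\varepsilon/\sigma)$.

c) At each time, $b^2-\beta$ oscillates by at most $CH\big(\varepsilon+\omega(y/M)^2\big)$ on intervals of length $4y$.

The same holds with $(a,\lambda_+)$ in place of $(b,\lambda_-)$.

*Proof:* Let $E_r=(1-r^2\partial_x^2)^{-1}$, the convolution with $e^{-|x|/r}/(2r)$, and let $I_r=r^2\partial_xE_r$. Then $E_r-1=\partial_xI_r$ and $\|I_r\|\le r$. Put $r_i=\sigma M^{-i}$, and let $i_1\le H$ be the first index with $r_{i_1}\le h$. Define

$$P_0=E_{r_0},\qquad P_i=E_{r_i}-E_{r_{i-1}},\qquad b_i=E_{r_{i+3}}b,\qquad\beta=\sum_{i=0}^{i_1}P_i(b_i^2).$$

Part a) follows from Lemma 3 and (6).

b) Let $\mathcal Dz=z_t+(\lambda_-z)_x$. Since $\lambda_-$ is Lipschitz, the commutator of $\mathcal D$ and $E_r$ is bounded on $L^\infty$, uniformly in $r$. By (9), $\mathcal Db=\partial_xO(\varphi)+O(\sigma)$. Hence $\mathcal Db_i=O(\varphi/r_{i+3})$ and $\mathcal D(b_i^2)=O(\sigma\varphi/r_{i+3})$. Further,

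$$\mathcal D\beta=\sum_iP_i\mathcal D(b_i^2)+O(H\sigma^2).$$

The term $i=0$ is $O(M^3\varphi)$. For $i\ge1$ we have $P_i=\partial_x(I_{r_i}-I_{r_{i-1}})$, so the term is $\partial_xO(M^4\sigma\varphi)$. Now use (6).

c) We have

$$b^2-\beta=(1-E_{r_{i_1}})b^2+\sum_iP_i(b^2-b_i^2).$$

The first term is $O(\sigma\varphi)$. A term with $r_i\ge My$ has derivative $O(\sigma^2/r_i)$, so it oscillates by $O(\sigma^2/M)=O(\varepsilon)$. For the other terms put $r=r_{i+3}$ and $r'=Mr\le y/M$. It suffices to show

$$|E_\ell(b^2-(E_rb)^2)|\le C(\varepsilon+\omega(r')^2)\qquad\text{for }\ell\ge r'.$$

First, $|E_\ell(1-E_r)b^2|\le C\sigma^2r/\ell\le C\varepsilon$. It remains to treat

$$0\le E_r(b^2)-(E_rb)^2\le\int\frac{e^{-|s|/r}}{2r}\,\big(b(x+s)-b(x)\big)^2ds. \tag{11}$$

On an interval $[x_1,x_1+3r']$, the function $x\mapsto\sup_{[x,x_1+3r']}b$ is nonincreasing and differs from $b$ by at most $3\omega(r')$. For $|s|\le r'$, the mean of $(b(x+s)-b(x))^2$ over the middle third is therefore at most $C\omega(r')^2+C\sigma^2|s|/r'$. For $|s|>r'$ this bound is trivial. So the mean of (11) over any interval of length $r'$ is at most $C(\omega(r')^2+\varepsilon)$. The kernel of $E_\ell$ varies by a bounded factor on such intervals, and the claim follows. ∎

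**Proposition 1 (one-sided estimate):** At each time $t\le t_{n_1}$ and for $0<r\le1$,

$$\omega(r)\le C\big(\Theta+\sqrt{rS(t)}\big).$$

*Proof:* Fix a final time $t^*$ and write $S=S(t^*)$. For a base point $x_0$, define a coordinate $X$ and a function $U$ by

$$X(x,t)=\int_{x_0}^x\Big(1-\frac b2\Big)dx',\qquad U(X(x,t),t)=\int_{x_0}^x\Big(a+\frac\beta4\Big)dx'.$$

The slope $p=U_X=(a+\beta/4)/(1-b/2)$ satisfies

$$p=a+O(\varphi),\qquad|p|\le S,\qquad\tau p_X=\tau a_x+O(\varepsilon). \tag{12}$$

For the other family we use the integrands $1+a/2$ and $b-\tilde\beta/4$, where $\tilde\beta$ is the corrector of $a^2$. With a large constant $B$, put

$$\Omega(y)=B\Big(\sqrt{H\varepsilon}\,(1+y/h)^\alpha+\sqrt{yS}\Big),$$

$$Z(X,y,t)=U(X+y,t)+U(X-y,t)-2U(X,t)-\int_0^y\Omega-h\sqrt\varepsilon\qquad(y\ge0).$$

The supremum of $Z$ over $X$ does not depend on $x_0$. We first derive the proposition from $Z\le0$, and then prove this inequality.

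*Step 1.* Suppose that $Z\le0$ for both families at some time. For $y\ge h$, the mean of $p$ over $[X,X+y]$ then exceeds its mean over $[X-y,X]$ by at most $2\Omega(y)$. So the mean over an interval of length $2y$ exceeds that over its left half by at most $\Omega(y)$. Likewise, it falls below the mean over its right half by at most $\Omega(y)$.

Bisect $[X,X+r]$ repeatedly towards each end point, down to the length $h$. By (12),

$$p(X+r)-p(X)\le C\varphi+2\sum_{i\ge1,\ 2^{-i}r\ge h}\Omega(2^{-i}r).$$

For $r\le2$ there are $O(H)$ terms. Since $\frac12\le X_x\le2$, we obtain

$$\omega(r)\le CB\Big(H^{3/2}\sqrt\varepsilon\,(1+r/h)^\alpha+\sqrt{rS}\Big)\qquad(r\le1), \tag{13}$$

with $C$ independent of $B$. This is the asserted bound. It also gives

$$\omega(y/M)\le\sqrt\varepsilon+C\,\Omega(y)/H\qquad(y\le1). \tag{14}$$

Indeed, for $y\le Mh$ we have $\omega(y/M)\le C\varphi$. For $y>Mh$ we use (13), $M^\alpha=H^2$ and $\sqrt M\ge H$.

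*Step 2.* At $t=0$ we have $\sup Z<0$. Assume that there is a first time $t\le t^*$ at which $\sup Z=0$ for one family, say for $a$. If $B>2$, then $Z_y<0$ for $y\ge S$, so only $y\le S$ matters. For fixed $h$, the functions $a,b,\beta$ and all terms in their equations have bounded derivatives. After passing to a locally uniform limit of translates, we may thus assume that the supremum is attained. Then $0<y\le S$, and we take the centre as base point $x_0$.

Integrate (9) and Lemma 4 b) from $x_0$ to $x$, where $|x-x_0|\le2y$. With numbers $c_1,c_2$ independent of $x$,

$$U_t+pX_t=-\lambda_+a-\tfrac12(a+b)^2+\nu_+a_x-\tfrac14\lambda_-\beta+c_1+O(\varepsilon+yS),$$

$$X_t=\tfrac12\lambda_-b+c_2+O(\varphi+yS).$$

Freezing $\lambda_\pm$ and $\nu_+$ at $(x_0,t)$ costs $O(yS)$. Because $a+\beta/4=p-pb/2$ and $\lambda_+-\lambda_-=2$,

$$-\lambda_+a-\tfrac14\lambda_-\beta-\tfrac12\lambda_-pb=-\lambda_+p+pb+\tfrac12\beta .$$

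By (12), $(a+b)^2=(p+b)^2+O(\varepsilon)$. The mixed term $pb$ cancels, and we get

$$U_t+(\lambda_++c_2)p+\tfrac12p^2-\nu_+U_{XX}=c_1-\tfrac12(b^2-\beta)+O(\varepsilon+yS). \tag{15}$$

For the other family, the same computation gives (15) with $\lambda_-$, $\nu_-$ and $a^2-\tilde\beta$.

Let $p_\pm$ and $p_0$ be the values of $p$ at $X\pm y$ and $X$. At the maximum,

$$p_++p_-=2p_0,\qquad p_+-p_-=\Omega(y),\qquad Z_{XX}\le0,\qquad Z_t\ge0.$$

In particular $\frac12(p_+^2+p_-^2-2p_0^2)=\frac14\Omega(y)^2$. Take the second difference of (15), and apply Lemma 4 c) and (14):

$$0\le Z_t\le-\tfrac14\Omega(y)^2+C\Big(H\varepsilon+yS+\frac{\Omega(y)^2}H\Big)\le\Big(-\frac14+\frac C{B^2}+\frac CH\Big)\Omega(y)^2 .$$

For large $B$ and small $h$ this is a contradiction. Hence (13) holds up to $t^*$. ∎

### Proof of Theorem 1

Let $\mathcal K=(1+\partial_x)^{-1}$, the convolution with $e^{-x}1_{x>0}$. Put $A_\pm=\mathcal Ka_\pm$ and $Y(t)=\sup_{s\le t}(\|A_+(s)\|+\|A_-(s)\|)$. Since $a_\pm=A_\pm+\partial_xA_\pm$, the means of $a_\pm$ over intervals of length $r\le1$ are bounded by $3Y/r$. Compare $a_\pm(x)$ with the means to the left and to the right of $x$. Proposition 1 gives

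$$S\le C\big(\Theta+\sqrt{rS}+Y/r\big).$$

The choice $r=\Theta+\sqrt Y$ yields $S^2\le C(\Theta^2+Y)$.

Now apply $\mathcal K$ to (9). The operator $\mathcal K\partial_x=1-\mathcal K$ is bounded. For smooth $c$ we have $\mathcal K(ca_\pm)=O(Y)$, and $\mathcal K(\nu_\pm\partial_xa_\pm)=O(\tau\sigma)$. Therefore

$$(\partial_t+\lambda_\pm\partial_x-\nu_\pm\partial_x^2)A_\pm=O(Y+S^2)=O(Y+\Theta^2).$$

The maximum principle and Gronwall's lemma give $Y\le C\Theta^2$. Hence $S\le C\Theta$, and $\|w^{n_1}\|\le C\Theta$ by Lemma 3. ∎

## 6 Amplification of linearization errors

In this section we prove Theorem 2. Starting from $W_0$, we repeatedly trade excess for sound waves of shorter length, until the excess is below $\varepsilon$.

### Wave profiles

For an integer $N\ge2$, let $q$ be the $1$-periodic function with $q(\eta)=\min(N,\log_2(1/|\eta|))$ for $|\eta|\le\frac12$. The constants in the next two lemmas are absolute.

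**Lemma 5 (profiles):** There are smooth functions $V(\zeta,\eta,s)$, $s\in[0,1]$, and $Q(\eta)$ with

$$V_\eta+\tfrac12V_\zeta^2=\tfrac14s^2q(\eta)+O(1),\qquad (Q'')^2=1-q/N+O(1/N),\qquad|Q''|\le1.$$

The function $V$ is $2\pi$-periodic with mean zero in $\zeta$, and vanishes for $s=0$. All derivatives of $V$ and $Q$ of orders $0,\dots,4$ are bounded by $C^N$.

*Proof:* For $0\le j\le N$, let $V^j$ solve

$$V^j_\eta+\tfrac12(V_\zeta^j)^2=0,\qquad V^j(\zeta,0,s)=s\sum_{i=1}^j2^{-i}\sin(2^i\zeta).$$

Initially $|V^j_{\zeta\zeta}|\le2^{j+1}$. For $|\eta|\le2^{-j-2}$, the characteristic map thus has its derivative in $[\frac12,\frac32]$. There $V^j$ is smooth, $|V^j_{\zeta\zeta}|\le2^{j+2}$, and the derivatives up to order four are at most $C^j$. The $\zeta$-mean of $(V^j_\zeta)^2$ is conserved and equals $s^2j/2$.

The difference $D^j=V^j-V^{j-1}$ solves a linear transport equation, so $|D^j|\le2^{-j}$. Interpolation with $|D^j_{\zeta\zeta}|\le C2^j$ gives $|D^j_\zeta|\le C$.

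Let $\chi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal one on $[-\frac12,\frac12]$. Put $\chi_j(\eta)=\chi(2^{j+2}\eta)$ and $\tilde V=\sum_{j=1}^N\chi_jD^j$. Then $\tilde V=V^N$ for $|\eta|\le2^{-N-3}$, and $\tilde V=0$ for $|\eta|\ge\frac18$. For $2^{-j-3}\le|\eta|\le2^{-j-2}$ we have $\tilde V=\chi_jV^j+(1-\chi_j)V^{j-1}$, so

$$\tilde V_\zeta^2=\chi_j(V^j_\zeta)^2+(1-\chi_j)(V^{j-1}_\zeta)^2-\chi_j(1-\chi_j)(D^j_\zeta)^2 .$$

Since $\chi_j'D^j=O(1)$, it follows that $\tilde V_\eta+\frac12\tilde V_\zeta^2=O(1)$. It also follows that the mean of $\tilde V_\zeta^2$ is $s^2q/2+O(1)$ for $|\eta|\le\frac12$. So the mean of $\tilde V$ has the $\eta$-derivative $-s^2q/4+O(1)$. We obtain $V$ by subtracting this mean and extending $1$-periodically in $\eta$.

For $|\eta|\le\frac12$, define

$$Q''=\operatorname{sign}(\eta)\,(1-\chi_N)\Big(1-\frac1N\sum_{j=1}^{N-1}\chi_j\Big)^{1/2}.$$

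The sum equals $q+O(1)$, and it equals $N-1$ wherever $\chi_N\ne0$. Extend by $Q''(\eta+1)=-Q''(\eta)$, and let $Q$ be the second primitive with the same symmetry. ∎

Next we place a wave with profile $V$ in the gaps of a wave of the opposite family with profile $Q''$.

**Lemma 6 (crossing waves):** For small $\delta>0$ there is a smooth function $\Psi(\xi,\eta,s)$, $s\in[0,1]$, vanishing for $s=0$, with

$$4\Psi_{\xi\eta}+(\Psi_{\eta\eta}-\Psi_{\xi\xi})^2=\delta s^2+O\big(\delta/\log(1/\delta)\big).$$

Its second derivatives in $(\xi,\eta)$ are bounded by $\delta^{2/5}$. All derivatives of orders $0,\dots,3$ are bounded by $1/\delta$.

*Proof:* Take $N=\lfloor c\log(1/\delta)\rfloor$, with $c$ so small that $C^N\le\delta^{-1/40}$ in Lemma 5. Let $\kappa=\sqrt{\delta/(2N)}$, and let $\hat V$ be the $\zeta$-primitive of $V$ with mean zero. Put

$$\Psi=\sqrt\delta\,sQ(\eta)+2\kappa^3\,\hat V\Big(\frac{\xi+\frac12\sqrt\delta\,sQ'(\eta)}\kappa,\ \eta,\ s\Big).$$

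The chain rule gives the stated bounds and

$$\Psi_{\xi\xi}=2\kappa V_\zeta,\qquad\Psi_{\xi\eta}=2\kappa^2V_\eta+\kappa\sqrt\delta\,sQ''V_\zeta,\qquad\Psi_{\eta\eta}=\sqrt\delta\,sQ''+O(\delta^{7/5}).$$

The terms containing $Q''V_\zeta$ cancel. Up to $O(\delta^{9/5})$, the left-hand side of the claim is

$$\delta s^2(Q'')^2+8\kappa^2\big(V_\eta+\tfrac12V_\zeta^2\big)=\delta s^2\Big(1-\frac qN\Big)+\delta s^2\frac qN+O\Big(\frac\delta N\Big).\qquad∎$$

### Reduction of the excess

**Proposition 2 (one stage):** Let $\delta>0$ be small in terms of $\mathcal U$ and $\theta$, let $L=\log(1/\delta)$ and $0<\ell\le1$. Let $W$ be a subsolution with $R\le\delta$ and $|\nabla W|\le\delta/\ell$, whose states have distance at least $\delta^{1/3}$ from the complement of $\mathcal U$. On the time interval shortened by $\ell$ at both ends, there is a subsolution $W'$ with

$$R'\le\delta':=\delta/\sqrt L,\qquad|\nabla W'|\le\delta'/(\delta^{12}\ell),\qquad|W'-W|\le\delta^{1/3}.$$

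For every test function $\phi$, $\ |\iint(W'-W)\phi|\le C_\phi\ell$. Moreover, $W'$ equals the mollification of $W$ with radius $\ell$ wherever the excess of this mollification is less than $\delta/L$.

*Proof:* We first mollify with radius $\ell$, which changes $W$ by at most $\delta$. The linear equations in (2) are preserved. By Jensen's inequality and Taylor's formula, the new excess lies in $[0,2\delta]$. Derivatives of order $i\ge1$ are $O(\delta\ell^{-i})$. From now on $W,\rho,v,R$ refer to the mollified triple.

Let $\tilde\delta=8\delta/\min_{\mathcal U}\rho$ and $r=R/(\rho\tilde\delta)\in[0,\frac14]$. Take $\Psi$ from Lemma 6 with parameter $\tilde\delta$. With a constant $B\ge1$ and the cutoff $\chi$ from Lemma 5, put

$$s=\big(1-\chi(Lr/B-1)\big)\sqrt{(r-B/L)_+}\ \in[0,\tfrac12].$$

This function is smooth and vanishes where $r\le3B/(2L)$. Where $r\ge B/L$, it satisfies

$$B/L\le r-s^2\le2B/L. \tag{16}$$

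Let $\ell_1=\delta\ell$, $\ell_2=\delta^4\ell_1$ and $\ell_3=\delta^4\ell_2$. The derivatives of $\rho,v,s$ of order $i=1,2,3$ are $O(\ell_1^{-i})$.

Choose a smooth $1$-periodic function $\vartheta$ with values in $[0,2]$ that vanishes near the integers and has $\int_0^1\vartheta^2=1$. Let $\Gamma$ be periodic with $\Gamma''=\vartheta^2-1$. With $t'=t-\ell_2\lfloor t/\ell_2\rfloor$, define

$$\xi=x-(v+1)t',\qquad\eta=x-(v-1)t',$$

$$\psi=\ell_2^2\,\Gamma(t/\ell_2)\,\rho\tilde\delta s^2+\ell_3^2\,\rho\,\Psi\big(\xi/\ell_3,\ \eta/\ell_3,\ \vartheta(t/\ell_2)s\big).$$

The second term vanishes near the jumps of $t'$, so $\psi$ is smooth. The triple

$$W'=W+\big(\psi_{xx}+\theta\psi_x,\ -\psi_{xt}-\theta\psi_t,\ \psi_{tt}-\psi_{xx}\big)$$

again solves the linear equations in (2).

Between the jumps, $\nabla\xi=(1,-v-1)+O(\delta^4)$ and $\nabla\eta=(1,1-v)+O(\delta^4)$. The derivatives of $\xi,\eta$ of order $i=2,3$ are $O(\ell_1^{1-i})$. In each term of $\psi$, a derivative that does not fall on the fastest variables gains a factor $\delta^4$. Hence $\nabla\psi=O(\delta^3)$ and, up to errors $O(\delta^3)$,

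$$\begin{aligned}
\psi_{xx}&=\rho(\partial_\xi+\partial_\eta)^2\Psi,\\
\psi_{xt}+v\psi_{xx}&=\rho(\Psi_{\eta\eta}-\Psi_{\xi\xi}),\\
\psi_{tt}+2v\psi_{xt}+(v^2-1)\psi_{xx}&=\rho\tilde\delta s^2\Gamma''-4\rho\Psi_{\xi\eta}.
\end{aligned}$$

By (10) and Lemma 6,

$$R'=R+\rho\tilde\delta s^2\Gamma''-\rho\big(4\Psi_{\xi\eta}+(\Psi_{\eta\eta}-\Psi_{\xi\xi})^2\big)+O(\delta^{6/5})=\rho\tilde\delta\,\big(r-s^2+O(1/L)\big).$$

For small $\delta$, the constant in the last term is absolute. Choose $B$ larger than this constant. Where $r\ge B/L$, (16) gives $0\le R'\le C\delta/L\le\delta'$. On the open set $r<B/L$, which contains the set $R<\delta/L$, we have $\psi=0$. There $W'=W$ and the same bounds hold.

Finally, $|\psi|\le\ell^2$, $|\nabla^2\psi|\le C\delta^{2/5}$ and $|\nabla^3\psi|\le C/(\delta\ell_3)=C\delta^{-10}/\ell$. These imply the remaining claims. ∎

### Proof of Theorem 2

It suffices to consider $\Lambda=\frac1{15}\sqrt{H\log H}$. Let $\varepsilon_1=c_1\varepsilon$, with a small constant $c_1$.

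*Iteration.* Apply Proposition 2 repeatedly, starting from $W_0$, $\delta_0$ and $\ell_0=\varepsilon^2$. This gives subsolutions $W_i$ with parameters

$$\delta_i=e^{-L_i},\qquad L_{i+1}=L_i+\tfrac12\log L_i,\qquad\ell_{i+1}=\delta_i^{12}\ell_i .$$

For small $\delta_0$ we have $\sum\delta_i^{1/3}\le d/4$, so the states stay inside $\mathcal U$. Since $L/\log L$ is increasing,

$$\log\frac{\ell_0}{\ell_i}=12\sum_{j<i}L_j=24\sum_{j<i}\frac{L_j}{\log L_j}(L_{j+1}-L_j)\le\frac{24L_i^2}{\log L_i}. \tag{17}$$

Stop at the first $i$ with $\delta_i\le\varepsilon_1$. Then $L_i=(1+o(1))\Lambda$. As $\log\Lambda\ge\frac12\log H$, we get $\log(1/\ell_i)\le25\Lambda^2/\log\Lambda\le H/4$. One more mollification, with radius $\ell_i$, yields a subsolution $W$ with

$$R\le2\varepsilon_1,\qquad|\nabla W|+|\nabla^2W|\le Ch^{-1/2}.$$

Since $\sum\ell_j\le2\varepsilon^2$, $W$ tends to $W_0$ weakly-$*$. At distance more than $2\varepsilon^2$ from $\operatorname{supp}R_0$, no waves are ever added. Indeed, by induction every iterate is a mollification of $W_0$ outside the neighbourhood reached so far, and its excess there is $O(\varepsilon^2)<\delta_j/L_j$. On this set, which contains $t=0$, we have $W=W_0+O(\varepsilon^2)$.

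*Discretization.* Add $\varepsilon_1(0,-\theta t,1)$ to $W$. This preserves the linear equations. By (10) and $\theta v\ge0$, the excess now lies in $[\varepsilon_1/2,C\varepsilon_1]$ for $0\le t\le T$.

Put $K_j^n=K(x_j,t_n)$, and solve (4) with $F=(m,\rho+K)$, $G=(0,-\theta K)$ and the prescribed initial values. For $m\pm\rho$, these are two scalar linear schemes with speeds $\pm1$ and given sources. Since $2\gamma>1$, they are stable in the supremum norm, as in Lemma 2. The initial error is $O(\varepsilon^2)$, and the error per step is $O(h^2\cdot h^{-1/2})$. So the solution $u^h$ differs from the states of $W$ by $O(\varepsilon^2+\sqrt h)=O(\varepsilon^2)$. This proves a), and

$$\varepsilon_1/4\le K_j^n-k(u_j^n)\le C\varepsilon_1 .$$

*Triangulations.* For a given grid point, take an equilateral triangulation in which $u_j^n$ is the centre of a triangle with circumradius $r$. The interpolation error of $k$ at $u_j^n$ is continuous in $r$ and equals $\frac14r^2\operatorname{tr}k''+O(r^3)$, where $\operatorname{tr}k''\ge2/\rho$. Hence it equals $K_j^n-k(u_j^n)$ for some $r\asymp\sqrt{\varepsilon_1}$. The interpolants of $f$ and $g$ then take the values $F_j^n$ and $G^n_j$ at $u_j^n$. Their errors on $\mathcal U$ are at most $C\varepsilon_1\le\varepsilon$ if $c_1$ is small. This proves b).

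*Existence of $W_0$.* Let $0\le\phi\in C_c^\infty(\mathbb R\times(0,T))$, $\phi\not\equiv0$. Solve (2) with $K=k(u)+\kappa\phi$ and the initial values of $u_*$. A smooth solution of a symmetrizable hyperbolic system persists on compact time intervals under small smooth forcing with compact support, and depends continuously on it [16]. For small $\kappa>0$ we thus obtain an admissible $W_0$, and $u_0-u_*$ has compact support in $x$. If $\rho_0\equiv\rho_*$, the first equation would give $m_0\equiv m_*$. The second would then give $\phi_x+\theta\phi\equiv0$, which is impossible. ∎

## 7 Continuous weak solutions

The same threshold appears in the differential equation. For small $r$, let

$$\omega_c(r)=\exp\Big(-c\sqrt{\log(1/r)\,\log\log(1/r)}\Big).$$

**Corollary 1:** Consider weak solutions of (1) on $\mathbb R\times[0,T]$ with values in $\mathcal U$ and the initial values of $u_*$. No entropy condition is imposed.

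a) The only such solution with modulus of continuity $\omega_{26}$ in $(x,t)$ is $u_*$.

b) If $\theta=0$ and $u_*$ is constant, there is a different solution with modulus of continuity $\omega_{1/22}$.

*Proof:* a) By Remark 1, the cell means form an $\omega_{25}(h)$-solution for small $h$. Apply Theorem 1 and let $h\to0$.

b) Start from $W_0$ with $\rho_0\not\equiv\rho_*$ and a small fixed $\ell_0$, and iterate Proposition 2 without stopping. The iterates converge uniformly, and the limit has excess zero. Near $t=0$ the constant state is never changed. The limit differs from $u_*$ because it is weakly $O(\ell_0)$-close to $W_0$.

For $\ell_{i+1}<r\le\ell_i$, its oscillation on the scale $r$ is at most $Ce^{-L_i/3}$. By (17), $\log(1/r)\le25L_i^2/\log L_i$ for large $i$. Hence $L_i^2\ge\frac1{50}\log(1/r)\log\log(1/r)$, and $3\sqrt{50}<22$. ∎

## 8 Conclusion

For smooth subsonic flow in a pipe without ends, we have determined the linearization tolerance that guarantees convergence of the box scheme, up to the constant in the exponent. A uniform triangulation with error $\varepsilon$ has $O(1/\varepsilon)$ triangles, so $h^{-o(1)}$ triangles per grid point suffice. With a fixed tolerance, however small, refining the mesh lets the band relaxation approach every subsolution allowed in Theorem 2.

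The results are asymptotic, and the constants $25$ and $\frac1{15}$ are not meant as a rule for practical meshes. Theorem 2 is a worst-case statement and does not say that the adaptive strategy of [12] fails. The sharp constant remains open, as does Theorem 1 for exact flows with shocks and for networks with boundaries and compressors. A boundary can reflect a shock as a rarefaction, so Proposition 1 would have to be modified there.
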